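# Towards Stable Subnet Federated Learning: From Pruning Rankings to the Critical Local Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In subnet-based federated learning (FL), each device ranks the weights of a model and takes $\tau$ gradient steps on its top-ranked weights. The server then averages each weight over the devices that trained it. We ask how large the learning rate $\eta$ can be when $M$ devices use $r$ different rankings. For $L$-smooth losses and $\tau\ge2$, we prove that the largest safe value of $\eta\tau L$ has order $1/(\sqrt r\,\log\log(16M/r))$. The only exception is $(\tau,r)=(2,1)$, where the order is $(\log\log 16M)^{-2/3}$. Below the threshold, we prove convergence for general non-convex losses. Above it, training can diverge exponentially although all devices have exact gradients of one well-conditioned convex quadratic. Outside the exceptional case, no server learning rate prevents this. Finally, we show that rescaling the local and global updates together makes the threshold independent of the subnets.**

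***Index Terms*—Device heterogeneity, federated learning, local updates, network pruning, stability.**

## I. Introduction

Many edge devices cannot afford to train a full model. The resource-efficient FL framework of Zhang, Yue, and Zhang [1] therefore gives each device a subnet. The device scores the weights by SNIP [2], keeps as many top-scoring weights as its hardware allows, and updates them several times per round. The server averages each weight over the uploads that contain it.

The learning-rate condition in [1, Theorem 1] is roughly $\eta\tau L\lesssim1$, whatever the subnets are. That analysis makes two simplifications. It neglects the overlap between subnets. It also assumes $|\nabla_nf(x)-\nabla_nf(y)|\le L_n|x_n-y_n|$ for all $x,y$, which forces $f$ to be a sum of functions of single weights.

In a neural network the weights interact, and SNIP produces a specific kind of overlap. Devices with the same ranking have nested subnets, while devices with different rankings can have crossing ones. This suggests the following question: *"How does the number of different pruning rankings limit the local training that can safely be done between two aggregations?"*

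We answer it up to absolute constants. Our contributions are as follows.

- We bound the aggregated drift of the local models by a factor of order $\sqrt r\log\log(16M/r)$. The coverage argument used in earlier work [3] gives $\sqrt M$ whenever some weight has a single holder, even for nested subnets. Our bound yields a non-convex convergence theorem that allows arbitrary scheduling and inexact gradients.
- We construct divergent instances that match the threshold for all $M$, $r$ and $\tau\ge2$. They involve neither noise nor data heterogeneity.
- We give explicit instances in which the devices agree on every weight they share and the loss still grows exponentially. Weighted means and medians therefore fail too.
- We give a modification that is stable for all subnets under a constant bound on $\eta\tau L$.

Section II states the model and the main result. Sections III and IV prove convergence and divergence. Section V contains the explicit instances and the modification. Section VI discusses related work, and Section VII concludes.

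## II. Subnet-Based Federated Learning

### A. Local and Global Updates

A *pruning profile* assigns to each device $m$ a subnet $b_m\subseteq\{1,\dots,N\}$, with coordinate projection $P_m$. Let $d_n$ be the number of devices holding weight $n$, and put $D=\sum_mP_m=\operatorname{diag}(d_n)$. Let $\Pi$ project onto the weights with $d_n\ge1$. Negative powers of $D$ are zero on the other weights. The profile is *covering* if $\Pi=I$.

Given the broadcast model $w$, one round computes

$$u_m^0=0,\qquad u_m^{\alpha+1}=u_m^\alpha-\eta P_m\nabla f(w+u_m^\alpha),\tag{1}$$

$$w^+=w+\gamma D^{-1}\sum_m u_m^\tau.\tag{2}$$

For server rate $\gamma=1$, these are rules (10) and (14) of [1] with exact gradients of a common loss. As in those rules, weights outside a subnet stay at their broadcast values.

For a covering profile, $\tau=1$ is gradient descent. We therefore assume $\tau\ge2$ and define the *local horizon*

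$$\sigma=\eta(\tau-1)L,$$

where $L$ bounds the Lipschitz constant of $\nabla f$.

### B. Pruning Rankings and the Critical Horizon

A *chain* is a set of devices whose subnets are totally ordered by inclusion. The *width* of a profile is the least number of chains that partition its devices. A chain is exactly a family of top segments of one ranking, so the width is the least number of rankings that generate the profile.

Fix $1\le r\le M$. A profile is *admissible* if it has at most $M$ devices and width at most $r$.

Call $s\in(0,1]$ *safe* if (1)–(2) with $\gamma=1$ converges to the minimizer whenever $0<\sigma\le s$. This must hold in every dimension, for every $L$-smooth strongly convex loss, every fixed admissible covering profile, and every initial model. Let $\sigma^*(M,r,\tau)$ be the supremum of the safe values. Put

$$\Psi=\sqrt r\,\Big(4+\log_2\ln\frac{eM}{r}\Big),\qquad
\Phi=\begin{cases}\Psi^{2/3}&\text{if }(\tau,r)=(2,1),\\ \Psi&\text{otherwise.}\end{cases}$$

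*Theorem 1 (Critical horizon):* There is an absolute constant $C$ such that, for all $1\le r\le M$ and $\tau\ge2$,

$$\frac1{5\Phi}\le\sigma^*(M,r,\tau)\le\frac C\Phi.$$

The left inequality follows from Theorem 2 and Proposition 2. The right one follows from Theorem 3.

## III. Drift Control and Convergence Analysis

This section uses the following assumptions.

*Assumption 1 (Smoothness):* The gradient of $f$ is $L$-Lipschitz, and $f\ge f^*$.

*Assumption 2 (Inexact gradients):* Each gradient used in (1) may carry an arbitrary error of norm at most $\epsilon$.

Assumption 2 accommodates non-IID data and bounded sampling noise. The setting of Theorem 1 is $\epsilon=0$.

For a family $z=(z_m)$ of vectors, define the seminorm

$$\|z\|_D^2=\sum_m\|D^{-1/2}P_mz_m\|^2.$$

Jensen's inequality in each coordinate gives

$$\Big\|D^{-1}\sum_mP_mz_m\Big\|\le\|z\|_D.\tag{3}$$

For a sequence $z_0,\dots,z_k$, define its quadratic variation, also a seminorm, by

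$$V(z)=\max_{j_0<\dots<j_q}\Big(\sum_{i=1}^q\|z_{j_i}-z_{j_{i-1}}\|^2\Big)^{1/2}.$$

The next lemma is the dyadic argument of Rademacher and Menshov.

*Lemma 1:* Let $z_0=0$, let $Q_1,\dots,Q_k$ be orthogonal projections with mutually orthogonal ranges, and put $\ell=1+\log_2k$. Then $\|\sum_jQ_jz_j\|\le\ell\,V(z)$.

*Proof:* Put $j(s)=2^s\lfloor j/2^s\rfloor$. Then $z_j$ is the sum of $z_{j(s)}-z_{j(s+1)}$ over $0\le s\le\lfloor\log_2k\rfloor$. For fixed $s$, each nonzero difference is an increment over one of the disjoint intervals $[2a2^s,(2a+1)2^s]$. Grouping the indices $j$ by interval and using orthogonality gives $\|\sum_jQ_j(z_{j(s)}-z_{j(s+1)})\|\le V(z)$. Now sum over $s$. □

### A. Aggregated Drift

For a partition into chains of sizes $M_c$, put

$$\lambda_c=4+\log_2\ln(eM_c),\qquad\lambda=\max_c\lambda_c,\qquad\Lambda^2=\sum_c\lambda_c^2.$$

*Proposition 1 (Drift of the local gradients):* Let $F$ be any $L$-Lipschitz map with $F(0)=0$. Let $u_m^0=0$ and $u_m^{\alpha+1}=u_m^\alpha-\eta P_m(g+F(u_m^\alpha))$. If $\sigma\le1/12$, then for $0\le\alpha<\tau$,

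$$\big\|(F(u_m^\alpha))_m\big\|_D\le\alpha\eta L\,\Lambda\,e^{(\alpha-1)\eta L\lambda}\,\|\Pi g\|.\tag{4}$$

*Proof:* Counting holders only within a device's own chain can only increase its term in $\|\cdot\|_D^2$. It therefore suffices to treat one chain $b_1\supseteq\dots\supseteq b_{M_c}$ and then add the squared bounds. We may assume $\alpha\ge1$.

Give the devices independent uniform priorities. Call a device a *record* if its priority exceeds those of all earlier devices. The number $k$ of records satisfies $\mathbb Ek=\sum_{m\le M_c}1/m\le\ln(eM_c)$.

Relabel the records in reverse order as $1,\dots,k$, so that their subnets increase. Add a device $0$ with $P_0=0$, and put $Q_j=P_j-P_{j-1}$.

The holders of weight $n$ form an initial segment of the original order. The holder with the highest priority is uniform among them. It is also the last record in that segment, that is, the record $j$ for which $Q_j$ contains $n$. Hence

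$$D^{-1}\sum_mP_mz_m=\mathbb E\sum_{j=1}^kQ_jz_j,\qquad\|z\|_D^2=\mathbb E\Big\|\sum_{j=1}^kQ_jz_j\Big\|^2.\tag{5}$$

Now fix the records and let $z_0=0$. For $i<j$,

$$P_jz_j-P_iz_i=P_i(z_j-z_i)+(P_j-P_i)z_j.$$

Along any subsequence, the second terms are mutually orthogonal, and Lemma 1 bounds their sum. Thus $V((P_jz_j)_j)\le(1+\ell)V(z)$. Also $V((P_jg)_j)\le\|\Pi g\|$ and $V(F(u^\alpha))\le LV(u^\alpha)$. Therefore

$$V(u^{\alpha+1})\le\big(1+\eta L(1+\ell)\big)V(u^\alpha)+\eta\|\Pi g\|.$$

Put $X=4+\log_2k$ and $a=(\alpha-1)\eta L\le1/12$. The recursion gives $V(u^\alpha)\le\alpha\eta e^{aX}\|\Pi g\|$. By (5) and Lemma 1,

$$\|(F(u^\alpha_m))_m\|_D^2\le(\alpha\eta L)^2\|\Pi g\|^2\;\mathbb E[X^2e^{2aX}].$$

Since $X\le\lambda_ce^{(X-\lambda_c)/\lambda_c}$, we have

$$X^2e^{2aX}\le\lambda_c^2e^{2a\lambda_c}\Big(\frac k{\ln(eM_c)}\Big)^{(2/\lambda_c+2a)/\ln2}.$$

The last exponent is at most $2/(3\ln2)<1$. Jensen's inequality therefore bounds the expectation by $\lambda_c^2e^{2a\lambda_c}$. □

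### B. Convergence Analysis

*Theorem 2 (Convergence):* Suppose Assumptions 1 and 2 hold, $\gamma=1$, and $\sigma\le1/(3\Psi)$. In each round $t$, let the scheduled devices form an arbitrary admissible profile, with projection $\Pi^t$. Then

$$\frac1T\sum_{t=0}^{T-1}\|\Pi^t\nabla f(w^t)\|^2\le\frac{3(f(w^0)-f^*)}{\eta\tau T}+3r\ln\frac{eM}r\;\epsilon^2.$$

*Proof:* Split chains until there are exactly $r$ of them or all are singletons. The functions $\ln(ex)$ and $(4+\log_2\ln(ex))^2$ are increasing and concave on $x\ge1$. Hence $\Lambda\le\Psi$ and $\sum_c\ln(eM_c)\le r\ln(eM/r)$. Also $\sigma\le1/12$.

Put $g=\nabla f(w)$ and $F(u)=\nabla f(w+u)-g$, and let $u_m^\alpha$ be the error-free trajectories. Write

$$w^+=w-\eta\tau(\Pi g+\xi+\xi'),\qquad\xi=\frac1\tau\sum_{\alpha<\tau}D^{-1}\sum_mP_mF(u_m^\alpha),\tag{6}$$

where $\xi'$ is the effect of the gradient errors. By (3) and (4),

$$\|\xi\|\le\tfrac12\sigma\Lambda e^{\sigma\lambda}\|\Pi g\|\le\tfrac14\|\Pi g\|.$$

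The errors change each $u_m^\tau$ by at most $\eta\epsilon\sum_{i<\tau}(1+\eta L)^i\le\eta\tau\epsilon e^\sigma$. Every weight in the $i$-th largest subnet of a chain has at least $i$ holders. Thus (3) gives $\|\xi'\|^2\le e^{1/6}\epsilon^2r\ln(eM/r)$.

Since $\eta\tau L\le2\sigma\le1$, smoothness gives

$$\begin{aligned}f(w^+)&\le f(w)-\frac{\eta\tau}2\|\Pi g\|^2+\frac{\eta\tau}2\|\xi+\xi'\|^2\\&\le f(w)-\frac{7\eta\tau}{16}\|\Pi g\|^2+\eta\tau\|\xi'\|^2.\end{aligned}\tag{7}$$

Summing over the rounds proves the claim. □

With one ranking and two steps, the component of the drift along the gradient is small. This permits a longer horizon.

*Proposition 2 (One ranking and two steps):* Suppose Assumption 1 holds, $(\tau,r)=(2,1)$, $\epsilon=0$ and $\gamma=1$. If $\sigma\le\Psi^{-2/3}/5$, then $f(w^+)\le f(w)-\frac32\eta\|\Pi\nabla f(w)\|^2$.

*Proof:* Here $\sigma=\eta L\le1/12$, and (4) gives $\|\xi\|\le\frac12\sigma\Psi\|\Pi g\|$.

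Let $\phi(u)=f(w+u)-f(w)-\langle g,u\rangle$, so that $\nabla\phi=F$. Fix the records and put $u_j=-\eta P_jg$. Smoothness gives

$$\big|\phi(u_{j-1})-\phi(u_j)-\eta\langle F(u_j),Q_jg\rangle\big|\le\tfrac L2\eta^2\|Q_jg\|^2.$$

Sum over $j$, use $|\phi(u_k)|\le\frac L2\eta^2\|\Pi g\|^2$, and apply (5). This yields $|\langle g,\xi\rangle|\le\frac\sigma2\|\Pi g\|^2$. Consequently,

$$f(w^+)\le f(w)-2\eta\Big[1-\frac\sigma2-\sigma\Big(1+\frac{\sigma\Psi}2\Big)^2\Big]\|\Pi g\|^2.$$

The bracket is at least $1-\frac52\sigma-\frac12\sigma^3\Psi^2\ge\frac34$. □

For a strongly convex loss, a covering profile and $\epsilon=0$, both (7) and Proposition 2 imply linear convergence. This proves the left inequality of Theorem 1.

*Remark 1:* With a shared ranking, $\sigma\le1/24$ is safe for up to $10^6$ devices.

## IV. Divergence Above the Critical Horizon

In this section the profile is fixed and covering, and $f(w)=\frac12w^*Aw$. We allow complex weights and Hermitian $A$. A complex weight stands for two real weights with the same holders.

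Put $H=\eta(\tau-1)A$, so that $f$ is $L$-smooth exactly when $\|H\|\le\sigma$. For any matrix $B$, let $S_m(B)=I-P_mBP_m/(\tau-1)$, acting on the range of $P_m$, and define

$$G(B)=\frac1\tau\sum_{\alpha<\tau}D^{-1}\sum_mS_m(B)^\alpha P_m.$$

One round is then

$$w^+=\Big(I-\frac{\gamma\tau}{\tau-1}G(H)H\Big)w.\tag{8}$$

If $G(H)H$ has an eigenvalue with negative real part, the matrix in (8) has spectral radius above one for every $\gamma>0$. The iterates then diverge exponentially from almost every start.

The binomial theorem gives

$$G(B)=\sum_{j\ge0}(-1)^jc_jT_j(B),\qquad T_j(B)=D^{-1}\sum_m(P_mBP_m)^jP_m,\tag{9}$$

where

$$c_j=\frac1{(j+1)!}\prod_{i<j}\Big(1-\frac i{\tau-1}\Big).$$

In particular, $c_0=1$, $c_1=1/2$, and $c_j=0$ for $j\ge\tau$.

Suppose $\|B\|\le\delta\le1/12$. Proposition 1, with $F=B$ and step $1/(\tau-1)$, gives

$$\|G(B)-I\|\le\tfrac12\delta\Lambda e^{\delta\lambda},\qquad\|(S_m(B)^\alpha P_mx)_m\|_D\le\Gamma\|x\|\quad(\alpha<\tau).\tag{10}$$

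Here $\Gamma=1+\delta\Lambda e^{\delta\lambda}$ for $\tau\ge3$, and $\Gamma=1+\delta\Lambda$ for $\tau=2$. By (3), also $\|G(B)\|\le\Gamma$.

### A. From a Test Vector to an Unstable Mode

A single bad round does not imply divergence. The next lemma turns one value of the quadratic form of $G(B)$ into an eigenvalue for a convex loss.

*Lemma 2:* Let $B$ be Hermitian with $\|B\|\le\delta$, let $v$ be a unit vector, and put $\zeta=v^*G(B)v$. Suppose that

$$0<\beta\le|\zeta|,\qquad\theta\ge1,\qquad\Gamma\le\theta\beta,\qquad0<\delta\le(10\theta)^{-4}.$$

Put $\rho=100\theta^2\delta$ and $H=B+2\delta I+\rho vv^*$. Then $\delta I\preceq H\preceq2\rho I$, and $G(H)H$ has an eigenvalue $\nu$ with $|\nu/\rho-\zeta|<\beta/2$.

*Proof:* The bounds on $H$ are immediate, and $\rho\le1/(100\theta^2)$. Put $s=1/(\tau-1)$, $S_m=S_m(B)$ and $S_m'=S_m-2\delta sI$. For $\alpha<\tau$, the binomial theorem and (10) give

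$$\|((S_m'^{\,\alpha}-S_m^\alpha)P_mx)_m\|_D\le(e^{2\delta}-1)\Gamma\|x\|.$$

Next, telescoping gives

$$(S_m(H)^\alpha-S_m'^{\,\alpha})P_mx=-s\rho\sum_{a<\alpha}\big(v^*P_mS_m(H)^{\alpha-1-a}P_mx\big)\,S_m'^{\,a}P_mv.$$

Each scalar in parentheses has modulus at most $\|x\|$, because $0\preceq H\preceq I$. So this family has seminorm at most $\rho e^{2\delta}\Gamma\|x\|$. Together with (3) and $\delta\le\rho/100$, the two estimates give $\|G(H)-G(B)\|\le2\rho\Gamma$.

Write $HG(H)/\rho=X+\Delta$ with $X=vv^*G(B)$. Then

$$\|\Delta\|\le2\rho\Gamma+\frac{3\delta}\rho(1+2\rho)\Gamma<\frac\Gamma{6\theta^2}\le\frac{\beta^2}{6\Gamma}.$$

The matrix $X$ has eigenvalue $\zeta$ and satisfies $X^2=\zeta X$. Hence

$$(zI-X)^{-1}=\frac1z\Big(I+\frac X{z-\zeta}\Big).$$

On the circle $|z-\zeta|=\beta/2$, this has norm at most $6\Gamma/\beta^2$. So no eigenvalue of $X+t\Delta$ meets the circle for $0\le t\le1$, and $X+\Delta$ has an eigenvalue inside it. Finally, $HG(H)$ is similar to $G(H)H$. □

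### B. A Chain With Large Drift

Fix $h\ge1$, and put $K=3^h$, $R=100h$ and $m_h=R^K$. Every chain with at most $m_h$ devices satisfies

$$\lambda_c\le4+\log_2(5h3^h)\le8h.\tag{11}$$

The *basic chain* has weights $0,\dots,K-1$. Its subnets are the segments $[0,k]$, with multiplicities chosen so that $d_k=R^{K-1-k}$. At least a fraction $1-1/R$ of the holders of $k$ have subnet exactly $[0,k]$.

Write each index with $h$ ternary digits, the most significant first. Define

$$J=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad E=\tfrac13\mathbf 1\mathbf 1^{\mathsf T},$$

$$W_s=I^{\otimes(s-1)}\otimes J\otimes E^{\otimes(h-s)},\qquad W=\sum_{s=1}^hW_s.$$

Since $JE=EJ=0$, the antisymmetric matrices $W_s$ annihilate one another. Thus $\|W\|=\|J\|=\sqrt3$. Also $W\mathbf 1=0$, and the absolute row sums of $W$ are at most $2h$.

Let $\chi(k)$ be the number of digits of $k$ equal to $1$.

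*Lemma 3:* For every $k$, we have $\sum_{l\le k}W_{kl}=\chi(k)$. Moreover, for the basic chain and $v=\mathbf 1/\sqrt K$,

$$\Big|h^{-j}v^{\mathsf T}T_j(W)v-\frac{3^{-j}}{j!}\Big|\le\frac{3\cdot2^j}h\qquad(j\ge0).\tag{12}$$

*Proof:* Fix $k$, and let $W_{[k]}$ be the principal submatrix on $[0,k]$. For $l<k$, let $s(l)$ be the first position where $l$ and $k$ differ, and set $s(k)=h+1$. Let $\chi_s$ count the digits $1$ of $k$ before position $s$. Define

$$x_l^{(j)}=\binom{\chi_{s(l)}}j\quad(l\le k),\qquad x_l^{(j)}=0\quad(l>k).$$

For $l\le k$, we compute $(W_sx^{(j)})_l$ in three cases.

- If $s<s(l)$, it equals $\binom{\chi_s}j\sum_{a<k_s}J_{k_s,a}$. The last sum is $1$ when $k_s=1$ and $0$ otherwise.
- If $s=s(l)\le h$, its modulus is at most $2h^j$.
- If $s>s(l)$, it is zero, because $x^{(j)}$ is constant on the indices that share the first $s(l)$ digits of $l$.

The terms of the first kind sum to $\sum_{i<\chi_{s(l)}}\binom ij=x_l^{(j+1)}$. Hence $\|W_{[k]}x^{(j)}-x^{(j+1)}\|_\infty\le2h^j$, with no error at $l=k$. Taking $j=0$ proves the first claim. Iterating gives

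$$\Big|(W_{[k]}^j\mathbf 1)_k-\binom{\chi(k)}j\Big|\le\sum_{i<j}(2h)^{j-1-i}\,2h^i\le2^{j+1}h^{j-1}.$$

The entry $(T_j(W)\mathbf 1)_k$ is an average over the holders of $k$. It differs from $(W_{[k]}^j\mathbf 1)_k$ by at most $2(2h)^j/R$.

Finally, $v^{\mathsf T}T_j(W)v$ is the mean of these entries over $k$. The mean of $\binom{\chi(k)}j$ is $\binom hj3^{-j}$, and

$$\Big|h^{-j}\binom hj-\frac1{j!}\Big|\le\frac{j(j-1)}{2h\,j!}\le\frac1{2h}.$$

Adding the three errors proves (12). □

### C. Divergence Analysis

*Theorem 3 (Divergence):* There is an absolute constant $C$ with the following property. If $\Phi\ge C$ and $\sigma\ge C/\Phi$, then there are an admissible covering profile and an $L$-smooth strongly convex quadratic, with condition number at most $C$, for which (1)–(2) diverges exponentially from almost every start. This holds for every $\gamma>0$ if $(\tau,r)\ne(2,1)$, and for $\gamma=1$ otherwise.

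*Proof:* We give three constructions and then choose among them. All implied constants are absolute, and in particular independent of $\tau$.

*1) One chain, $\tau\ge3$.* Take the basic chain with

$$v=\mathbf 1/\sqrt K,\qquad B=-24\mathrm iW/h,\qquad\delta=42/h.$$

By (9), (12) and $c_j\le1/(j+1)!$,

$$\zeta=\sum_j\mathrm i^ja_j+O(1/h),\qquad a_j=c_j8^j/j!.$$

Since $\tau\ge3$, we have $c_2\ge1/12$ and $a_2\ge8/3$. For $j\ge2$,

$$a_{j+2}\le\frac{64\,a_j}{(j+1)(j+2)^2(j+3)}\le\frac4{15}a_j.$$

The real part of the sum is therefore at most $1-a_2+a_4\le-43/45$. So $\operatorname{Re}\zeta\le-1/2$ for large $h$.

By (11), $\Gamma=O(1)$. For large $h$, Lemma 2 applies with $\beta=1/2$ and an absolute constant $\theta$. It gives $H$ with bounded condition number, $\|H\|=O(1/h)$, and $\operatorname{Re}\nu<0$.

*2) Several chains.* Let $p\ge1$. The *private* weights are the pairs $(c,k)$ with $1\le c\le p$ and $0\le k<K$. The *shared* weights are the points $\omega\in\{0,\dots,K-1\}^p$.

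For each $c$, take a copy of the basic chain. Its device with segment $[0,k]$ holds all $(c,l)$ with $l\le k$ and all $\omega$ with $\omega_c\le k$. Add $m_h$ devices that hold exactly the shared weights. This profile has width at most $p+1$ and at most $(p+1)m_h$ devices. By (11), $\lambda\le8h$ and $\Lambda\le12h\sqrt p$.

Define

$$Z_{(c,k),\omega}=\frac{W_{k,\omega_c}}{\sqrt{3K^{p-1}}},\qquad B_0=\begin{pmatrix}0&Z^{\mathsf T}\\Z&0\end{pmatrix}.$$

Since $W\mathbf 1=0$, the matrix $ZZ^{\mathsf T}$ is block diagonal with blocks $WW^{\mathsf T}/3$. Thus $\|B_0\|=1$. Let $x$ and $y$ be the positive constant unit vectors on the shared and private weights, and put $v=(x+y)/\sqrt2$.

Let $d_{n\omega}$ count the devices holding both $n=(c,k)$ and $\omega$. Then

$$v^{\mathsf T}T_1(B_0)v=\frac1{2\sqrt{3p}\,K^p}\sum_{n=(c,k)}\sum_\omega W_{k,\omega_c}\Big(\frac{d_{n\omega}}{d_n}+\frac{d_{n\omega}}{d_\omega}\Big).$$

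The first fraction is $1$ when $\omega_c\le k$, and at most $1/R$ otherwise. The second is always at most $1/R$. The first claim of Lemma 3 and the row-sum bound now give

$$v^{\mathsf T}T_1(B_0)v\ge\frac12\sqrt{\frac p3}\Big(\frac h3-\frac{4h}R\Big)\ge\frac{h\sqrt p}{12}.$$

Take $\delta=72/(h\sqrt p)$ and $B=\delta B_0$. The terms $j\le1$ of (9) contribute at most $-2$ to the real number $\zeta$. For $\tau=2$ there are no other terms.

For general $\tau$, (10) bounds the polynomial $G(tB_0)-I$ by $\Lambda/(4\lambda)$ on the complex circle $|t|=1/(3\lambda)$. By Cauchy's estimate, its $j$-th coefficient has norm at most $(3\lambda)^j\Lambda/(4\lambda)$. For large $p$ we have $3\lambda\delta\le1/2$, so the terms $j\ge2$ contribute at most

$$\tfrac92\Lambda\lambda\delta^2=O(p^{-1/2}).$$

Hence there is an absolute constant $p_0$ such that $\zeta\le-1$ whenever $\tau=2$ or $p\ge p_0$. Again $\Gamma=O(1)$. For large $h\sqrt p$, Lemma 2 with $\beta=1$ gives $H$ with bounded condition number, $\|H\|=O(1/(h\sqrt p))$, and $\operatorname{Re}\nu<0$.

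*3) One chain, $\tau=2$.* Take the basic chain with

$$v=\mathbf 1/\sqrt K,\qquad\delta=h^{-2/3},\qquad B=-\mathrm i\delta W/\sqrt3.$$

For large $h$, (12) gives $|\zeta|\ge\max\{1,\delta h/12\}$. So $\Gamma\le1+8\delta h\le100|\zeta|$. Apply Lemma 2 with $\beta=|\zeta|$ and $\theta=100$. Then $\rho=10^6\delta$, and

$$|\nu|^2\ge(\rho\delta h/24)^2=10^6\rho/576>2\rho.$$

The matrix $T_1(H)+T_1(H)^*$ has entries $H_{kl}(1+R^{-|k-l|})$. It is positive semidefinite by the Schur product theorem. Thus the Hermitian part of $G(H)=I-\frac12T_1(H)$ is at most $I$.

Choose $x\ne0$ with $G(H)x=\nu H^{-1}x$. Then

$$\operatorname{Re}\nu\le\frac{\|x\|^2}{x^*H^{-1}x}\le2\rho<|\nu|^2.$$

This says that $|1-2\nu|>1$. So (8) diverges for $\gamma=1$, with $\|H\|=O(h^{-2/3})$.

*4) Choice of parameters.* If $M/r\ge m_1$, let $p=r-1$ and let $h$ be the largest integer with $m_h\le M/r$. By (11), $\Psi\le8(h+1)\sqrt{p+1}$.

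If $M/r<m_1$, let $h=1$ and $p+1=\lfloor M/m_1\rfloor$. Here $\Psi\le8\sqrt M$, so $p\ge1$ when $\Psi$ is large.

In both cases $p+1\le r$, $(p+1)m_h\le M$, and $\Psi=O(h\sqrt{p+1})$. We choose as follows.

- If $p\ge p_0$, or if $\tau=2$ and $p\ge1$, use construction 2.
- If $\tau\ge3$ and $p<p_0$, use construction 1.
- Otherwise $(\tau,r)=(2,1)$, and we use construction 3.

For large $\Phi$, the chosen construction applies and gives $\|H\|\le C/\Phi\le\sigma$. Set $A=H/(\eta(\tau-1))$. □

When $\Phi<C$, the right inequality of Theorem 1 holds because $\sigma^*\le1$. The proof of Theorem 1 is complete.

*Remark 2:* SNIP can produce these profiles. In real coordinates, its score for weight $n$ is $|w_n(Aw)_n|$. Given positive numbers $s_n$, the minimizer of $\frac12w^{\mathsf T}Aw-\sum_ns_n\ln w_n$ over the positive orthant satisfies $w_n(Aw)_n=s_n$. So every ranking occurs on a nonempty open set of models.

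*Remark 3:* On the loss $\frac\mu2\|w\|^2$, a round with $\gamma=1$ multiplies $w$ by $(1-\eta\mu)^\tau\ge1-2\sigma\mu/L$. A safe learning rate therefore needs $\Omega(\Phi L/\mu)$ rounds to halve the error. A single local step needs only $O(L/\mu)$ rounds. In this worst-case sense, multiple local steps cost a factor $\Phi$ in communication.

## V. Explicit Instances and a Remedy

### A. Divergence Without Disagreement

The constants in Theorem 3 are very large, and its doubly logarithmic factor matters only asymptotically. The square-root factor appears at moderate sizes.

Let $k\ge2$, $M=2^k-1$ and $d=2^{k-1}$. Index the devices by the nonzero vectors of $\mathbb F_2^k$. On the same index set, let $Y_{m\omega}\in\{0,1\}$ be the inner product modulo $2$. The rows of $Y$ sum to $d$, and $Y^2=\frac d2(I+\mathbf 1\mathbf 1^{\mathsf T})$. Hence

$$U=\sqrt{2/d}\,\Big(Y-\frac dM\mathbf 1\mathbf 1^{\mathsf T}\Big)+\frac1M\mathbf 1\mathbf 1^{\mathsf T}$$

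is symmetric and orthogonal, with $U\mathbf 1=\mathbf 1$. For $0<a<1$, take

$$f(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2+a\,y^{\mathsf T}Ux.$$

Its Hessian has eigenvalues $1\pm a$, so we set $L=1+a$. Device $m$ holds $y_m$ and all $x_\omega$ with $Y_{m\omega}=1$. Put

$$\kappa=a\,\frac{\sqrt2(d-1)+\sqrt d}M\in\Big[\frac a{\sqrt2},a\Big],$$

$$q(t)=\frac1\tau\sum_{\alpha<\tau}(1-\eta t)^\alpha,\qquad q_\pm=\frac{q(1-\kappa)\pm q(1+\kappa)}2.$$

*Proposition 3 (Explicit divergence):* Suppose that

$$a\,q_-\big(\sqrt d+1/\sqrt d\big)>2q_+.\tag{13}$$

Then (1)–(2) diverges from almost every start, for every $\gamma>0$. On the plane $x,y\in\mathbb R\mathbf 1$, all holders of a weight upload the same value in every round, and almost every start in this plane diverges.

*Proof:* On this plane the Hessian acts as $A_0=\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$, and the gradient has the form $(g_x\mathbf 1,g_y\mathbf 1)$.

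For device $m$, take as an orthonormal pair the normalized indicator of its $x$-weights and the unit vector of $y_m$. Its local gradient lies in their span, with coordinates $(\sqrt d\,g_x,g_y)$. Its local Hessian acts on that span as $\left(\begin{smallmatrix}1&\kappa\\\kappa&1\end{smallmatrix}\right)$.

Neither expression depends on $m$. So the uploads agree, the plane is invariant, and a round acts on it as $I-\gamma\eta\tau G_0A_0$, where

$$G_0=\begin{pmatrix}q_+&-q_-/\sqrt d\\-q_-\sqrt d&q_+\end{pmatrix}.$$

Condition (13) says that $\operatorname{tr}(G_0A_0)<0$. Hence some eigenvalue has negative real part. □

Any aggregation rule that returns the common value of identical uploads follows the same divergent trajectories in this plane. Condition (13) holds in each of the following cases.

- **Many devices.** Let $\sigma\le1$ and $a^2\eta(\tau-1)\sqrt{M+1}>8e$. Then $q_+\le1$, and the mean value theorem gives $q_-\ge\kappa\eta(\tau-1)/(2e)$.
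- **Seven devices.** Let $M=7$, $a=0.95$ and $\eta=1/2$, with $\tau$ large. Then $q_-/q_+\to\kappa$ as $\tau\to\infty$, and $\frac52a\kappa>2.01$.
- **Two local steps.** Let $M=1023$, $a=0.95$, $\tau=2$ and $\eta=1/4$. The left side of (13) exceeds $1.8$, and the right side is $1.75$.

The last instance meets the learning-rate condition of [1, Theorem 1], even with the global constant $L=1.95$. Its loss is not separable, so it lies outside the assumptions of that theorem. It shows that the condition does not extend to ordinary smooth losses.

### B. Count-Balanced Updates

Suppose the profile is covering and the devices know the counts $d_n$. Put $d_{\min}=\min_nd_n$ and $D_0=D/d_{\min}$. Replace (1)–(2) by

$$u_m^{\alpha+1}=u_m^\alpha-\eta D_0^{-1/2}P_m\nabla f(w+u_m^\alpha),\qquad w^+=w+D_0^{1/2}D^{-1}\sum_mu_m^\tau.\tag{14}$$

Widely held weights now move less on each device, and the server compensates. The subnets and upload sizes are unchanged. When all counts are equal, (14) is the original rule with $\gamma=1$.

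*Proposition 4 (Profile-independent horizon):* Under Assumption 1, if $\sigma\le1/3$, then (14) satisfies $f(w^+)\le f(w)-\frac7{16}\eta\tau\|\nabla f(w)\|^2$.

*Proof:* The two rescalings cancel, so (6) holds for the new trajectories with $\xi'=0$. Put $v_\alpha=(d_{\min}^{-1}\sum_m\|u_m^\alpha\|^2)^{1/2}$. We have $D_0\succeq I$ and $d_{\min}^{-1}\sum_m\|D_0^{-1/2}P_mg\|^2=\|g\|^2$. Therefore

$$v_{\alpha+1}\le(1+\eta L)v_\alpha+\eta\|g\|.$$

By (3), $\|\xi\|\le\frac L\tau\sum_{\alpha<\tau}v_\alpha\le\frac12\sigma e^\sigma\|g\|\le\frac14\|g\|$. Now (7) applies. □

## VI. Related Work

*Subnet-Based FL:* Averaging each weight over its holders is used in HeteroFL [4] and in [1]. The closest general analysis is that of Zhou et al. [3], who introduce the minimum coverage $d_{\min}$. They bound the squared aggregated drift with a factor $M/d_{\min}$, and a similar factor appears in [5]. Both papers assume bounded gradients. In the present model, that argument certifies a horizon of order $\sqrt{d_{\min}/M}$. This is useful when all weights are widely held, but it gains nothing from nesting. Even for the nested subnets of FIARSE, [6, Theorem 5.4] requires $\eta\le1/(12L\sqrt{\tau M})$. The analyses in [3] and [6] set pruned weights to zero, which adds a bias absent from (1), so our comparison concerns only the drift. Shulgin and Richtárik [7] study subnet training on quadratics, and Mohtashami et al. [8] analyze masked gradient steps. We know of no earlier matching bounds on the local horizon, or any bound in terms of the width.

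*Multisplitting and Schwarz Methods:* On quadratics, (1)–(2) is a multisplitting iteration [9] with inexact block solves. It is closely related to restricted additive Schwarz [10], which has a convergence theory for M-matrices [11]. It is classical that positive definiteness alone does not ensure convergence of such iterations. Our contribution is the order of the threshold, attained with bounded condition number and, except in one case, for all damping factors. Splitting a weight into two square roots, as in (14), is a familiar symmetrization device in this area.

*Triangular Truncation:* Kwapień and Pełczyński [12] showed that the triangular projection on $K\times K$ matrices has norm of order $\log K$. Lemma 1 is a nonlinear form of the usual dyadic proof of the upper bound. The matrix $W$ is a ternary analogue of the Hilbert matrix used for the lower bound. Selection by random priority is the idea behind min-wise hashing [13], and the expected number of records is classical. The additional steps here are the control of whole nonlinear local trajectories, the evaluation of all orders in (12), and the passage to an unstable eigenvalue.

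## VII. Conclusion and Future Work

We determined, up to absolute constants, how much local training subnet averaging can tolerate. The safe horizon falls with the square root of the number of pruning rankings, and only doubly logarithmically with the number of devices per ranking. Sharing one ranking removes almost all of this loss, and count-balanced updates remove it entirely.

Three questions remain. The first is the sharp leading constant when $r=M$. The second is an efficiently computable threshold for an individual profile. The third is how to apply (14) when the counts depend on a schedule chosen after the local updates, as they do in [1].

## References

[1] Z. Zhang, S. Yue, and J. Zhang, "Towards resource-efficient edge AI: From federated learning to semi-supervised model personalization," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3316189.

[2] N. Lee, T. Ajanthan, and P. H. S. Torr, "SNIP: Single-shot network pruning based on connection sensitivity," in *Proc. ICLR*, 2019.

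[3] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023, arXiv:2310.08670.

[4] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," in *Proc. ICLR*, 2021.

[5] Y. Li et al., "Unity is power: Semi-asynchronous collaborative training of large-scale models with structured pruning in resource-limited clients," 2024, arXiv:2410.08457.

[6] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao, "FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction," 2024, arXiv:2407.19389.

[7] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," 2023, arXiv:2306.16484.

[8] A. Mohtashami, M. Jaggi, and S. U. Stich, "Masked training of neural networks with partial gradients," in *Proc. AISTATS*, 2022.

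[9] D. P. O'Leary and R. E. White, "Multi-splittings of matrices and parallel solution of linear systems," *SIAM J. Algebraic Discrete Methods*, vol. 6, pp. 630–640, 1985.

[10] X.-C. Cai and M. Sarkis, "A restricted additive Schwarz preconditioner for general sparse linear systems," *SIAM J. Sci. Comput.*, vol. 21, pp. 792–797, 1999.

[11] A. Frommer and D. B. Szyld, "An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms," *SIAM J. Numer. Anal.*, vol. 39, pp. 463–479, 2001.

[12] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, pp. 43–68, 1970.

[13] A. Z. Broder, "On the resemblance and containment of documents," in *Proc. Compression and Complexity of Sequences*, 1997.
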